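# Selective Randomization Inference for the Winner of a Fully Sequential Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-arm trial updates its allocation probabilities after every participant and then compares the best-looking arm with the control. We ask what a test must condition on to be valid given this choice, and how much power remains. If the winner must pass a t-statistic threshold above one and outcomes are unrestricted, a test controls the selective type-I error exactly when it does so given the sets of units in the losing arms. This identifies a uniformly most powerful randomization test against exponential-family alternatives. Our main result is that, under a randomized recruitment order, this exact test has power at the parametric rate, and its local power converges to that of the corresponding Gaussian conditional test. The result covers regular outcome models, any fixed number of arms and smooth allocation rules such as Thompson sampling. It requires a proportional burn-in, probabilities bounded below and a fixed control share. The proof rests on a local limit theorem for the final sample sizes of a bandit. With the threshold and a fixed recruitment order, no valid test detects Gaussian effects of size $o(n^{-1/4})$ when the experimental arms are close.

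*Keywords:* conditional inference, local limit theorem, response-adaptive randomization, Thompson sampling

## 1 Introduction

A small adaptive trial of extracorporeal membrane oxygenation started a lasting dispute about conditioning. Wei (1988) replayed its allocation rule and obtained a p-value of about 0.05. Begg (1990) held the final sample sizes fixed and obtained a p-value above one half. The allocations of an adaptive trial reflect its outcomes, so conditioning on them can remove the evidence one hopes to measure.

Some conditioning is needed when the data also choose the hypothesis and the error rate is to hold given that choice. Freidling, Zhao and Gao (2024) construct a randomization test for this purpose. It conditions on the units recruited at each stage and on the interim decisions, and it needs no outcome model. They leave open which designs retain power and which statistics are most powerful. These questions are most pressing when the design changes after every unit, because no final batch is left to supply fresh information.

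### 1.1 Overview of the Results

**Example 1.** A trial compares $L\ge2$ treatments with a control, which receives a fixed share of the participants. After a burn-in, the others are allocated one at a time by Thompson sampling with a minimum probability for each arm. The treatment with the highest mean is taken forward if its t-statistic against the control exceeds a threshold $\kappa$. We wish to test whether it has any effect, given that it was selected.

We obtain three conclusions, under assumptions stated in Section 2.

1. **The necessary conditioning.** If $\kappa>1$, a test that is valid for all real potential outcomes must be valid given *which* units received each losing treatment. It need not condition on *when* they were recruited. The resulting randomization test with the sum statistic is uniformly most powerful against exponential-family alternatives (Theorem 1).
2. **The remaining power.** Suppose the recruitment order is randomized and the allocation rule is smooth. Under regular alternatives at distance $n^{-1/2}$, the test has the limiting power of the Gaussian conditional test with known variance. This limit tends to one as the scaled effect grows (Theorems 2 and 3). No threshold is needed.
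3. **The role of recruitment.** If the order is fixed and $\kappa>1$, every valid test is asymptotically powerless against Gaussian effects of size $o(n^{-1/4})$ when the experimental arms are close (Theorem 4).

The second conclusion is the main one. The test conditions on the exact sample sizes, and weak convergence says nothing about what their low-order digits reveal. We show that these digits asymptotically reveal nothing beyond the allocation proportions.

### 1.2 Related Work

Selective error control is developed by Fithian, Sun and Taylor (2017). Andrews, Kitagawa and McCloskey (2024) and Bakshi et al. (2026) apply it to winners. The closest optimality theory is that of Chen and Andrews (2023). They study a bounded number of Gaussian batches and condition on the realized assignment probabilities. For Thompson sampling, they show that this amounts to conditioning on all earlier differences between batch means. We allow an update after every unit and ask only for validity given the winner.

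Simon and Simon (2011) justify replaying an adaptive design under a sharp null. Holding the other arms fixed is a standard way to test a pairwise null (Wang, Rosenberger and Uschner, 2020; Zhang and Zhao, 2023). Wei et al. (1990) study exact inference for binary adaptive trials. Nair and Janson (2023) construct weighted tests for adaptively collected data, including tests that permute time under stationarity. Our reference distribution combines that idea with the selective conditioning of Freidling, Zhao and Gao, and its validity follows from their arguments. Both papers assess power by simulation. Our contributions are the necessity of the conditioning and the power theory.

Kuang and Wager (2024) and Fan and Glynn (2021) establish diffusion limits for bandits. We need a limit in total variation. To obtain it, we adapt the method by which Fournier and Printems (2010) and Debussche and Romito (2014) prove that stochastic equations have densities. Theorems 1 and 3 are counterparts of the permutation-test results of Lehmann and Stein (1949) and Hoeffding (1952). The use of extreme unobserved values recalls Bahadur and Savage (1956).

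### 1.3 Organization of the Article

Section 2 describes the experiment, Section 3 gives the results and Section 4 discusses their limits. The longer proofs are in the Supplementary Material.

## 2 Fully Sequential Multi-arm Experiments

### 2.1 Experimental Set-up and Notation

There are $n+n_0$ units, where $n_0=cn$ for a fixed $c>0$. Unit $i$ has real potential outcomes $y_i(0),\dots,y_i(L)$, and arm $0$ is the control. Units enter in an order $\pi$, drawn from a known law $\nu$ independently of the table $y$. We write $q(z\mid Y)$ for the product of the sequential assignment probabilities along an assignment sequence $z$ with outcome sequence $Y$.

Let $A_i$ be the arm that unit $i$ receives and $O_i=y_i(A_i)$ its outcome. Set $S=s$ if arm $s$ has strictly the largest mean among the experimental arms and its Welch t-statistic against the control exceeds $\kappa$. If there is no such arm, set $S=0$. Taking $\kappa=-\infty$ removes the threshold.

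By symmetry we treat the case $S=1$ and test
$$H_0:\quad y_i(1)=y_i(0)\quad\text{for all } i.$$
Fix $\alpha\in(0,1)$. A test $\phi\in[0,1]$ is **selectively valid** if $E_y[\phi\mid S=1]\le\alpha$ for every $y\in H_0$ with $P_y(S=1)>0$.

### 2.2 Assumptions

**(A1) Recruitment.** The order $\pi$ is uniformly random.

**(A2) Allocation.** A uniformly random set of $n_0$ positions in the order goes to the control. We call the other $n$ positions *steps*. The first $Lr$ steps give $r=\lfloor\rho n\rfloor$ units to each experimental arm in random order, where $0<\rho<1/L$ and $r,n_0\ge2$. Thereafter, step $t+1$ uses arm $l$ with probability $g_l(V_t)$, where
$$V_t=\big(\sqrt n\,\hat\mu(t),\ N(t)/n\big).$$
Here $\hat\mu(t)$ and $N(t)$ are the means and sizes of the experimental arms after $t$ steps. We write $N=N(n)$.

**(A3) Smoothness.** On $\mathbb R^L\times[\rho/2,1]^L$, the probability vector $g(x,u)$ has bounded continuous first and second derivatives. It is unchanged when a constant is added to all coordinates of $x$. Moreover, $g_l\ge\gamma>0$ and $\partial g_l/\partial x_k<0$ for $k\ne l$.

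Assumption (A3) holds for Gaussian Thompson sampling with a floor $\gamma<1/L$,
$$g_l(x,u)=\gamma+(1-L\gamma)\,P\Big(l=\arg\max_k\{x_k+\xi_k/\sqrt{u_k}\}\Big),\qquad \xi\sim\mathcal N(0,I).$$
It also holds for softmax allocation with a floor. The last assumption is used only for asymptotic statements.

**(A4) Local alternatives.** The rows of $y$ are i.i.d. with $y_i(l)\sim F_{h_l/\sqrt n}$ for a fixed $h\in\mathbb R^{L+1}$. The law $F_\mu$ has mean $\mu$. The family is differentiable in quadratic mean at $0$ and has bounded fourth moments near $0$. The variance of $F_0$ is one.

The normalization of $F_0$ is harmless, since an affine change of the outcomes can be absorbed into $g$. Thus (A4) includes Gaussian, binary and Poisson outcomes.

## 3 Selective Randomization Inference

### 3.1 The Necessary Conditioning

Let $G$ record the set of units in each of the arms $2,\dots,L$. Under $H_0$, any $(\pi^*,z^*)$ that reproduces $G$ gives unit $i$ the outcome $O_i$. Hence the distribution
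$$Q(\pi^*,z^*)\ \propto\ \nu(\pi^*)\,q(z^*\mid O_{\pi^*})\,\mathbf 1\{G^*=G,\ S^*=1\}\tag{1}$$
is known. Let $T=\sum_{i:A_i=1}O_i$ and define
$$P_{\rm sel}=Q(T^*\ge T).$$

**Theorem 1.** *Assume (A2).*

*(i) For every $\kappa$, the test $\mathbf 1\{P_{\rm sel}\le\alpha\}$ is selectively valid.*

*(ii) If $\kappa>1$, a test $\phi$ is selectively valid if and only if $E_y[\phi\mid S=1,G]\le\alpha$ almost surely for every $y\in H_0$.*

*(iii) Let $\kappa>1$. Suppose the rows of $y$ are i.i.d., and $y_i(0),y_i(1)$ have densities proportional to $e^{\vartheta_0y},e^{\vartheta_1y}$ with respect to a common measure, where $\vartheta_1>\vartheta_0$. Reject for large $T$, randomizing at the critical value to have level $\alpha$ under $Q$. This test maximizes $E[\phi\mid S=1]$ among all selectively valid tests.*

*Proof.* Under $H_0$, (1) is the conditional law given $G$ and $S=1$. This gives (i). Averaging over $G$ gives sufficiency in (ii).

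For necessity, fix $y\in H_0$ and a value $G_0$ with $P_y(S=1,G=G_0)>0$. Call a cell $(i,l)$ *forbidden* if assigning unit $i$ to arm $l$ contradicts $G=G_0$. Change only the forbidden cells: put $M$ in them if $l\ge2$, and $M^i$ if $l\le1$. Cells $(i,0)$ and $(i,1)$ are forbidden together, so the new table $y^M$ satisfies $H_0$.

Consider an assignment that uses a forbidden cell, and let $M\to\infty$. Suppose first that it uses one in arm $0$ or $1$, and let $i$ be the largest such unit. Divided by $M^i$, the outcomes in these two arms converge to a single one and otherwise zeros. A sample of size $k\ge2$ of this form has mean $1/k$ and standard error $1/k$. The t-statistic therefore tends to $\pm1<\kappa$. In the remaining case, arm 1 has a bounded mean while some other experimental mean diverges.

There are finitely many assignments. So for large $M$, the event $S=1$ under $y^M$ forces $G=G_0$. On $\{G=G_0\}$ the two tables produce the same data with the same probabilities. Hence
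$$E_y[\phi\mid S=1,G=G_0]=E_{y^M}[\phi\mid S=1]\le\alpha.$$

For (iii), apply (ii) to the table with $y_i(l)=O_i$ for all $l$. Every valid test then has level at most $\alpha$ under each $Q$. The sizes of arms 0 and 1 are determined by $G$. Under the alternative, the conditional law given $(O,G)$ and $S=1$ is therefore proportional to $e^{(\vartheta_1-\vartheta_0)T}Q$. The Neyman–Pearson lemma applies conditionally. ∎

In particular, the most powerful statistic does not depend on the selection.

### 3.2 Computability

Let $\mathcal M$ denote the unordered outcome samples of the arms, with sizes $n_0,j_1,\dots,j_L$. Shuffle each experimental sample. Replay the allocation rule, drawing the next outcome from the relevant sample at every step. Let $w(\mathcal M)$ be the probability that the replay completes all $n$ steps without overdrawing a sample.

Under (A1), a specified partition of the units into arms has probability $w(\mathcal M)\,n_0!\prod_lj_l!/(n+n_0)!$. Consequently,
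$$P_{\rm sel}=\frac{E^*\big[w(\mathcal M^*)\,\mathbf 1\{S^*=1,\ T^*\ge T\}\big]}{E^*\big[w(\mathcal M^*)\,\mathbf 1\{S^*=1\}\big]},\tag{2}$$
where $E^*$ averages over the ordinary two-sample relabellings of arms 0 and 1. To sample exactly from the reference distribution, relabel, shuffle and replay, and accept if the replay completes with $S^*=1$.

### 3.3 A Local Limit Theorem

The Gaussian limit experiment runs over $t\in[L\rho,1]$. With independent Brownian motions $B_l$ and $x_l=m_l/u_l$, it solves
$$du_l=g_l(x,u)\,dt,\qquad dm_l=h_l\,g_l(x,u)\,dt+\sqrt{g_l(x,u)}\,dB_l,\qquad l=1,\dots,L.\tag{3}$$
It starts from $u_l=\rho$ and independent $m_l\sim\mathcal N(\rho h_l,\rho)$. The control contributes $u_0=c$ and an independent $x_0\sim\mathcal N(h_0,1/c)$.

Write $\Xi=(u,x_0,\dots,x_L)$ for the terminal state. Its finite-sample counterpart $\Xi_n$ consists of the sample sizes divided by $n$ and the sample means multiplied by $\sqrt n$. The usual diffusion approximation, recalled in Section S2, gives $\Xi_n\Rightarrow\Xi$ under (A2)–(A4).

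We compare the trial with a non-adaptive experiment. Let $R_n$ give mass $n^{1-L}$ to each element of
$$\mathcal J_n=\Big\{j\in\mathbb Z^L:\ \sum_l j_l=n,\ j_l\ge r\Big\},$$
and then draw independent samples of sizes $n_0,j_1,\dots,j_L$ from $F_0$. Its total mass is at most one. The image of $R_n$ under $\Xi_n$ converges weakly to a measure $R$. Under $R$, the vector $u$ has Lebesgue measure on $\{\sum_{l\ge1} u_l=1,\ u_l\ge\rho\}$, and the $x_l$ are independent $\mathcal N(0,1/u_l)$.

When $h=0$, the samples from the adaptive trial have density $p_n=n^{L-1}w$ with respect to $R_n$.

**Theorem 2.** *Assume (A2)–(A4) with $h=0$. Then $\Xi$ has a density $p$ with respect to $R$, and for every bounded continuous $K$,*
$$\int|p_n-K(\Xi_n)|\,dR_n\ \longrightarrow\ \int|p-K|\,dR.$$

The right side can be made arbitrarily small. Thus the replay weight, which depends on every outcome and on the exact counts, is close in $L^1$ to a continuous function of the proportions and means.

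*Proof sketch.* Over the last $b$ steps, the counts fluctuate on the scale $\sqrt b+b^{3/2}/\sqrt n$. Fluctuations of this size can be generated by redrawing allocation seeds and swapping outcomes within arms, which leaves the relevant unordered samples unchanged. A slightly smaller blur of the counts is therefore undetectable. The errors are summable over dyadic $b$, so the counts can be blurred up to a small multiple of $n$. Weak convergence applies at that scale. Sections S1 and S2 give the proof.

### 3.4 Power

In the limit experiment, the likelihood ratio of $h$ to $0$ is
$$\exp\sum_{l=0}^L\big(h_lu_lx_l-h_l^2u_l/2\big).\tag{4}$$
Under the null $h_0=h_1$, the statistic $\mathcal C=(u,\ cx_0+u_1x_1,\ x_2,\dots,x_L)$ is therefore sufficient. Put $\zeta=(x_1-x_0)/\sqrt{1/u_1+1/c}$ and use $(\mathcal C,\zeta)$ as coordinates for $\Xi$. Selection of arm 1 becomes
$$\mathcal A=\{x_1>\max_{l\ge2}x_l,\ \zeta>\kappa\}.$$

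Under $R$, the variable $\zeta$ has the standard normal density $\varphi$ given $\mathcal C$. The Gaussian p-value conditional on $\mathcal C$ and $\mathcal A$ is thus
$$P_\infty=\frac{\int_\zeta^\infty(p\mathbf 1_{\mathcal A})(\mathcal C,v)\,\varphi(v)\,dv}{\int_{-\infty}^\infty(p\mathbf 1_{\mathcal A})(\mathcal C,v)\,\varphi(v)\,dv}.\tag{5}$$

**Theorem 3.** *Assume (A1)–(A4), fix $\kappa\in[-\infty,\infty)$, and let $\lambda=h_1-h_0$. Then*
$$P(P_{\rm sel}\le\alpha\mid S=1)\ \longrightarrow\ \Pi(h):=P_h(P_\infty\le\alpha\mid\mathcal A).$$
*The limit equals $\alpha$ if $\lambda=0$ and exceeds $\alpha$ if $\lambda>0$. It tends to one as $\lambda\to\infty$ with $h_1,\dots,h_L$ fixed. Given $S=1$, the sampler of Section 3.2 needs $O_P(n^{L-1})$ replays per accepted draw.*

The proof is in Section S3. Exact validity without an outcome model thus has no asymptotic cost relative to the Gaussian conditional test. No units need to be held out.

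### 3.5 A Fixed Recruitment Order

Assumption (A1) cannot simply be dropped, whichever test is used.

**Theorem 4.** *Assume (A2) and (A3), let $\kappa>1$, and let the order be fixed. Let the rows of $y$ be i.i.d. with $y_i(l)\sim\mathcal N(\mu_l,1)$. Suppose $\mu_l=h_l/\sqrt n$ for $l\ge1$, and $\mu_0=\mu_1-\delta_n$ with $0\le\delta_n=o(n^{-1/4})$. Every sequence of selectively valid tests satisfies*
$$\limsup_n E[\phi_n\mid S=1]\le\alpha.$$

The proof is in Section S4. The entry times of the units in the losing arms reveal the recent allocation probabilities, and hence nearly reveal $T$. The bound also applies under (A1) to any test that is valid conditionally on $\pi$. This includes tests that condition on the recruitment at every stage.

## 4 Discussion and Outlook

The results give a design recommendation: randomize the order of entry, and re-randomize it in the analysis. This is possible when units come from a registry or a waiting list. If the order cannot be controlled but the units are exchangeable, (2) remains valid on average over their ordering. If validity under arbitrary time trends is required, Theorem 4 shows that the parametric rate is lost.

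Several restrictions matter. Theorem 1(ii)–(iii) and Theorem 4 use both the threshold and unrestricted potential outcomes. They do not exclude better tests under a known outcome bound. Theorem 3 is a local result for each fixed $h$, and its limit is generally not available in closed form. Rules without a burn-in, discontinuous rules and a growing number of arms remain open.

## Supplementary Material

Constants $C$ may depend on the design and the outcome model, but not on $n$.

### S1 Blurring the Sample Sizes

Let $h=0$. Construct the trial from independent variables $\varepsilon_{l,k}\sim F_0$, where $\varepsilon_{l,k}$ is the $k$th outcome on arm $l$. Each step after the burn-in also has an independent uniform seed, which selects an arm by inverting the distribution function of $g(V_t)$.

Put $M_l(k)=\sum_{i\le k}\varepsilon_{l,i}$. Let $\mathcal M_j$ consist of the control sample and the unordered first $j_l$ outcomes of each experimental arm. Then $P(N=j\mid\mathcal M_j)=w(\mathcal M_j)$.

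We identify vectors with a known sum with their first $L-1$ coordinates. For a measurable $\Psi$ with $|\Psi|\le1$, define the random function $f(j)=\Psi(j,\mathcal M_j)$ on $\mathcal J_n$, and set it to zero at other lattice points. Extend it to $\mathbb R^{L-1}$ by rounding. For an independent standard Gaussian vector $\xi$, put
$$f_s(v)=E_\xi f(v+s\xi).$$
This function is $(C/s)$-Lipschitz.

**Lemma S1.** $\displaystyle\lim_{\omega\downarrow0}\ \limsup_n\ \sup_\Psi\,|Ef(N)-Ef_{\omega n}(N)|=0.$

We use two standard facts.

**(F1)** Let $X_i$ be independent centred vectors in a fixed dimension. The 1-Wasserstein distance between $\sum X_i$ and the centred Gaussian with the same covariance is at most $C(\sum E|X_i|^3)^{1/3}$. Indeed, smoothing a Lipschitz function at scale $a$ and using Lindeberg replacement gives the bound $Ca+C\sum E|X_i|^3/a^2$.

**(F2)** Consider a multinomial law with $b$ trials and probabilities at least $\gamma$. A lattice shift $v$ changes it by at most $C|v|/\sqrt b$ in total variation. For a shift of one count between two categories, condition on the other categories and use unimodality of the binomial. Then add up such shifts.

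*Proof of Lemma S1.* Fix $H\ge1$. By Kolmogorov's inequality, at a cost of $C/H^2$ we may assume that
$$f(j)=0\quad\text{unless}\quad\max_l|M_l(j_l)|\le H\sqrt n.\tag{6}$$
Constants below may depend on $H$, but not on $\omega$, $b$ or $\Psi$.

For an integer $b$ with $n^{1/4}\le b\le b_0:=\lceil\omega^{20/31}n\rceil$, put
$$\beta=b^{-1/2}+(b/n)^{1/2},\qquad\sigma=b\beta,\qquad s(b)=\sigma\beta^{1/10}.$$
Take $\omega$ small and $n$ large, so that $\beta\le1$ and $t_0:=n-b\ge Lr$.

*Step 1: linearizing the last $b$ steps.* Let $i_l=N_l(t_0)$, $e=g(V_{t_0})$ and $M'_l(k)=M_l(i_l+k)-M_l(i_l)$. The unused outcomes are i.i.d. and independent of the past and the seeds. For $t_0\le t\le n$, write $k_l(t)=N_l(t)-i_l$.

By Doob's inequality, $\max_{k\le n}|M_l(k)|$ and $\max_{k\le b}|M'_l(k)|$ have $L^4$ norms at most $C\sqrt n$ and $C\sqrt b$. Since $i_l\ge r$,
$$\sqrt n\,\{\hat\mu_l(t)-\hat\mu_l(t_0)\}=\frac{\sqrt n}{i_l}M'_l(k_l(t))+O_{L^4}(b/n).$$
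Hence $\|V_t-V_{t_0}\|_4\le C\sqrt{b/n}$. Splitting the counts into a martingale and its compensator gives
$$\|k_l(t)-e_l(t-t_0)\|_2\le C\sigma.\tag{7}$$
Put $a_l=(n/i_l)\,\partial_{x_l}g(V_{t_0})$. Taylor's theorem gives
$$g(V_t)=e+n^{-1/2}\sum_la_lM'_l(k_l(t))+O_{L^2}(b/n).\tag{8}$$

We replace $k_l(t)$ by $k_l^\circ(t)=\lfloor e_l(t-t_0)\rfloor$. Let $v=b\beta^{4/5}$. Cover $[0,b]$ by $O(b/v)$ overlapping blocks of length $2v$ and apply Doob's inequality in each. The largest increment of $M'_l$ over a distance at most $v$ then has $L^4$ norm at most $C(bv)^{1/4}$. By (7), $|k_l(t)-k_l^\circ(t)|>v$ has probability at most $C\sigma^2/v^2$. Using Cauchy–Schwarz on this event,
$$E|M'_l(k_l(t))-M'_l(k_l^\circ(t))|\le C(bv)^{1/4}+C\sqrt b\,\sigma/v\le C\sqrt b\,\beta^{1/5}.\tag{9}$$

Let $I_t$ be the indicator vector of the arm chosen at step $t+1$. Let $I_t^\circ$ be the indicator obtained from the same seed with probabilities $e$. Then
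$$P(I_t\ne I^\circ_t)\le C\sqrt{b/n}.\tag{10}$$
So the martingale $\sum_t\{I_t-g(V_t)-I_t^\circ+e\}$ has $L^2$ norm at most $C\sqrt b\,(b/n)^{1/4}$. Here and below, sums over $t$ run from $t_0$ to $n-1$. Define
$$\tilde N=N(t_0)+\sum_tI_t^\circ+n^{-1/2}\sum_la_l\sum_tM'_l(k_l^\circ(t)).$$
Combining these bounds,
$$E|N-\tilde N|\le C\Big\{\sqrt b\,(b/n)^{1/4}+\frac{b^2}n+\frac{b^{3/2}}{\sqrt n}\beta^{1/5}\Big\}\le C\sigma\beta^{1/5}.\tag{11}$$

*Step 2: randomness that the unordered samples do not record.* Let $d=\lfloor\gamma b/8\rfloor$. In each experimental arm, pair positions $i_l+k$ and $i_l+d+k$ for $1\le k\le d$. Let $\Delta_{l,k}$ be the absolute difference of the two outcomes.

Let $\mathcal H$ contain the past at $t_0$ and all outcomes, except for their order within these pairs. Given $\mathcal H$, the orders are independent fair signs $\eta_{l,k}$, independent of the remaining seeds.

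The coefficient of $\varepsilon_{l,i_l+k}$ in $\sum_tM'_l(k^\circ_l(t))$ is $(b-\lceil k/e_l\rceil)_+$. The two coefficients in a pair therefore differ by some $c_{l,k}\in[d-1,b]$. It follows that
$$\tilde N=E[\tilde N\mid\mathcal H]+\sum_t(I^\circ_t-e)+\sum_{l,k}\eta_{l,k}\frac{c_{l,k}\Delta_{l,k}}{2\sqrt n}\,a_l.\tag{12}$$

The third absolute moments of the centred summands have expected total at most $C(b+b^4/n^{3/2})\le C\sigma^3/\sqrt b$. By (F1) and Jensen's inequality, the conditional law of $\tilde N$ is within expected Wasserstein distance
$$C\sigma b^{-1/6}\le C\sigma\beta^{1/3}\tag{13}$$
of the Gaussian with the same conditional mean and covariance $\Sigma$.

Consider the $\mathcal H$-measurable event
$$\Omega=\Big\{|M_l(i_l)|\le(H+1)\sqrt n\ \text{ and }\ \sum_k\Delta_{l,k}^2\ge d\ \text{ for all } l\Big\}.$$
The matrix $\partial_xg$ has zero row and column sums and negative off-diagonal entries. Looking at a largest coordinate shows that its kernel contains only constant vectors. Thus the $a_l$ span the vectors with zero sum.

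On $\Omega$, the state $V_{t_0}$ lies in a fixed compact set, so this spanning is uniform. The first sum in (12) contributes covariance at least $b/C$ in every direction, and the second at least $b^3/(Cn)$. Therefore
$$\Sigma\succeq C^{-1}\sigma^2I\quad\text{on }\Omega.\tag{14}$$

*Step 3: comparing neighbouring scales.* Let $s,s'\in[s(b)/4,\,4s(b)]$ and define
$$f^\circ(j)=f(j)\,\mathbf 1_\Omega\,\mathbf 1\{2d\le j_l-i_l\le2b\text{ for all }l\}.$$
For these $j$, both members of every pair belong to $\mathcal M_j$. The whole function $f^\circ$ is therefore $\mathcal H$-measurable.

We claim that $f$ and $f^\circ$ agree at $N+s\xi$ except with probability $C\beta$. There are three ways in which they can differ.

* The restriction on $j_l-i_l$ fails. This has probability at most $C(s+1)/b$, since $k_l(n)\le b$ and $k_l(n)$ dominates a $\mathrm{Bin}(b,\gamma)$ variable.
* Some $\sum_k\Delta_{l,k}^2<d$. This has probability at most $C/b$ by Chebyshev's inequality, since $E\Delta_{l,k}^2=2$.
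* Some $|M_l(i_l)|>(H+1)\sqrt n$, while $f\neq0$ and the restriction holds. By (6), this requires $\max_{k\le2b}|M'_l(k)|>\sqrt n$, which has probability at most $Cb/n$.

This proves the claim, and the same holds for $s'$.

The function $f^\circ_s-f^\circ_{s'}$ is $\mathcal H$-measurable and $(C/s)$-Lipschitz. By (11) and (13), replacing its argument $N$ by the conditional Gaussian changes its expectation by at most $C\sigma\beta^{1/5}/s$. By (14), adding $s\xi$ or $s'\xi$ to that Gaussian changes its law on $\Omega$ by at most $Cs/\sigma$ in total variation. Off $\Omega$, the function vanishes. Altogether,
$$|Ef_s(N)-Ef_{s'}(N)|\le C\Big(\beta+\frac{\sigma\beta^{1/5}}s+\frac s\sigma\Big)\le C\beta^{1/10}.\tag{15}$$

*Step 4: summing over scales.* Start from $b_0$, for which $s(b_0)\sim\omega n$. Halve repeatedly, rounding up, until reaching $b_*\in[n^{1/4},2n^{1/4}]$. Successive values of $s(b)$ differ by a factor of at most four. Since $\beta^{1/10}\le b^{-1/20}+(b/n)^{1/20}$, summing (15) gives
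$$|Ef_{\omega n}(N)-Ef_{s(b_*)}(N)|\le C(\omega^{1/31}+n^{-1/80}).$$

For $b=b_*$, (10) shows that $N=N(t_0)+\sum_tI^\circ_t$ except with probability $Cn^{-1/8}$. Given the past and all the $\varepsilon_{l,k}$, the function $f$ is fixed and $\sum_tI_t^\circ$ is multinomial. By (F2),
$$|Ef_{s(b_*)}(N)-Ef(N)|\le Cn^{-1/8}+C\,\frac{s(b_*)+1}{\sqrt{b_*}}\le Cn^{-1/80}.$$
Let $n\to\infty$, then $\omega\to0$, and finally $H\to\infty$. ∎

### S2 Proof of Theorem 2

We use two published results in the following forms.

**(F3)** (Hájek, 1960.) Consider finite populations of growing size with bounded empirical fourth moments and variances bounded away from zero. If the sampling fraction stays away from zero and one, the standardized sum of a simple random sample is asymptotically normal.

**(F4)** (Ethier and Kurtz, 1986, Theorem 7.4.1.) Consider a stochastic differential equation with locally Lipschitz coefficients of linear growth. Processes with time step $1/n$ converge weakly to its solution if:

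* their initial laws converge, and their largest jumps vanish in $L^2$;
* until exit from any ball, the conditional means and covariances of their increments are $O(1/n)$;
* until exit from any ball, the cumulative sums of these means and covariances differ uniformly by $o_P(1)$ from the integrals of the equation's drift and covariance along the path.

Applied directly to the trial, (F4) gives $\Xi_n\Rightarrow\Xi$ for every $h$.

*Step 1: smoothing the density.* Fix $\epsilon>0$ and a small $\omega$. Now take $b=\lceil\omega^{4/5}n\rceil$, $t_0=n-b$ and
$$\bar N=N(t_0)+b\,g(V_{t_0}).$$
By (7) and the Lipschitz bound,
$$|Ef_{\omega n}(N)-Ef_{\omega n}(\bar N)|\le C\omega^{1/5}+o(1).$$

Put $a=\gamma\omega^{4/5}/4$. Let $\chi$ be the density of $\omega\xi$ multiplied by a continuous cutoff with values in $[0,1]$. The cutoff equals one when all $L$ coordinates are at most $a$ in absolute value, and zero when one exceeds $2a$. It removes mass at most $C\omega^{1/5}$. A Riemann sum gives, uniformly in $\Psi$,
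$$Ef_{\omega n}(\bar N)=\int\Psi K_n\,dR_n+O(\omega^{1/5})+o(1),$$
where
$$K_n(j,\mathcal M_j)=E\Big[\chi\Big(\frac{j-\bar N}n\Big)\,\Big|\,\mathcal M_j\Big].$$
Also $Ef(N)=\int\Psi p_n\,dR_n$. By Lemma S1 and the supremum over $\Psi$, we can fix $\omega$ so that
$$\limsup_n\int|p_n-K_n|\,dR_n\le\epsilon.\tag{16}$$

*Step 2: the limit of $K_n$.* Take any deterministic sequence of samples with $j/n\to u^\dagger$ and with sums divided by $\sqrt n$ converging to $m^\dagger$. Suppose that their empirical second moments tend to one and their fourth moments are bounded. Given $\mathcal M_j$, each arm is sampled without replacement.

Since $g_l\ge\gamma$, the factor $\chi$ vanishes unless $j_l-N_l(t_0)\ge2an$ for all $l$. If some $u^\dagger_l<\rho+2a$, then $K_n=0$ eventually. Otherwise, consider the process
$$(u_l,m_l)=\big(N_l(t)/n,\ M_l(N_l(t))/\sqrt n\big).$$
By (F3), the initial values $m_l$ converge to independent normals with means $\rho m^\dagger_l/u^\dagger_l$ and variances $\rho(1-\rho/u^\dagger_l)$.

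While every arm has at least $an$ outcomes left, the next outcome of arm $l$ has conditional mean
$$\frac{M_l(j_l)-M_l(N_l(t))}{j_l-N_l(t)}.$$
Its conditional second moment is bounded. It tends to one uniformly in probability, by the maximal inequality for sampling without replacement applied to the squared outcomes. The jumps of $m_l$ are $O(n^{-1/4})$.

Once some arm has fewer than $an$ outcomes left, $\chi$ is zero whatever happens next. From then on, we may replace the outcomes by fair signs plus $n^{-1/2}(m^\dagger_l-m_l)/\max(u_l^\dagger-u_l,a)$. By (F4), the resulting process converges to the solution of
$$du_l=g_l\,dt,\qquad dm_l=g_l\,\frac{m^\dagger_l-m_l}{\max(u^\dagger_l-u_l,\,a)}\,dt+\sqrt{g_l}\,dB_l.$$

Hence $K_n$ converges to a limit $K_\epsilon$ that depends only on $(u^\dagger,m^\dagger)$. It is bounded, and it is continuous because the convergence holds along every such sequence. Under $R_n$, the empirical second moments tend to one, while $\Xi_n$ and the fourth moments are tight. So $K_n-K_\epsilon(\Xi_n)\to0$ in $L^1(R_n)$, and (16) holds with $K_\epsilon(\Xi_n)$ in place of $K_n$.

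*Step 3: conclusion.* The total variation norm is lower semicontinuous under weak convergence. The law of $\Xi$ is therefore within $\epsilon$ of $K_\epsilon R$ in this norm. As $\epsilon$ is arbitrary, that law has a density $p$, and $\int|p-K_\epsilon|\,dR\le\epsilon$.

For bounded continuous $K$, weak convergence gives $\int|K_\epsilon-K|(\Xi_n)\,dR_n\to\int|K_\epsilon-K|\,dR$. The triangle inequality completes the proof. ∎

### S3 Proof of Theorem 3

First, $P_h(\mathcal A)>0$. The initial values $m_l$ and the control mean have full joint support. The later increments of $m$ have bounded drift and variance, uniformly in the initial values. Also, the boundary of $\mathcal A$ is $R$-null and the sample variances tend to one. So $\{S=1\}$ and $\{\Xi_n\in\mathcal A\}$ differ negligibly, both under $R_n$ and in the trial.

*Step 1: $h=0$.* Put $D_n=p_n\mathbf 1\{S=1\}$. Choose a continuous, compactly supported $K\ge0$ with $\int|p\mathbf 1_{\mathcal A}-K|\,dR\le\epsilon$. Applying Theorem 2 to continuous approximations of $p$ gives
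$$\limsup_n\int|D_n-K(\Xi_n)|\,dR_n\le\epsilon.$$

Let $P_n^K$ be (2) with $K(\Xi_n)$ in place of $D_n$. Let $P^K$ be (5) with $K$ in place of $p\mathbf 1_{\mathcal A}$. In both, set $0/0=0$. Comparing numerators and denominators,
$$|P_{\rm sel}-P_n^K|\le\frac{2E^*|D_n-K(\Xi_n)|}{E^*D_n}.$$
Under $R_n$, the operator $E^*$ is conditional expectation given the sizes, the pooled sample of arms 0 and 1, and the other samples. Therefore
$$\int|P_{\rm sel}-P_n^K|\,D_n\,dR_n\le2\epsilon+o(1).$$
In the same way, $\int|P_\infty-P^K|\,p\mathbf 1_{\mathcal A}\,dR\le2\epsilon$.

Relabelling leaves $\mathcal C$ unchanged. By (F3), the relabelling law of $\zeta$ tends to $\mathcal N(0,1)$ in $R_n$-measure. On each set $\{K\ge\eta\}$ with $\eta>0$, the denominator of $P^K$ is bounded below and $P^K$ is continuous. On that set, $P_n^K-P^K(\Xi_n)\to0$ in measure. Letting $\eta\to0$ and then $\epsilon\to0$, we obtain for every bounded Lipschitz $\psi$
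$$E_0\big[\psi(P_{\rm sel},\Xi_n);\,S=1\big]\to E_0\big[\psi(P_\infty,\Xi);\,\mathcal A\big].\tag{17}$$

*Step 2: general $h$.* Differentiability in quadratic mean makes the laws of the first $n+n_0$ outcomes of all arms contiguous to those at $h=0$. The trial is a function of these outcomes and independent randomness, so it inherits contiguity.

Approximate $P_\infty$ in $L^1(p\mathbf 1_{\mathcal A}R)$ by bounded Lipschitz functions of $\Xi$. By (17), the same functions of $\Xi_n$ approximate $P_{\rm sel}$ in probability on $\{S=1\}$. Contiguity and (4) transfer both approximations to $h$. Since $\Xi_n\Rightarrow\Xi$ under $h$, the law of $P_{\rm sel}$ given $S=1$ converges to that of $P_\infty$ given $\mathcal A$. The latter is uniform at $h=0$, and so has no atoms under $h$. The rejection probabilities therefore converge.

*Step 3: properties of $\Pi$.* By Theorem 2, $x_1$ has no atoms given $\mathcal C$ and $\mathcal A$. By (4), its conditional law is the null law tilted by $e^{\lambda u_1x_1}$. This gives the claims for $\lambda=0$ and $\lambda>0$.

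Now fix $h_1,\dots,h_L$ and write $x_0=h_1-\lambda+\xi_0/\sqrt c$, with $\xi_0$ standard normal. The $\sigma$-field generated by $\mathcal C$ does not depend on $\lambda$. Neither does the conditional law $\Lambda$ of $x_1$ given $\mathcal C$ and $x_1>\max_{l\ge2}x_l$.

The threshold requires $x_1>b_\lambda$ for a $\mathcal C$-measurable $b_\lambda$ that tends to $-\infty$. Undoing the tilt shows that, for every $v>0$,
$$P_\infty\le\frac{e^{-\lambda\rho v}}{\Lambda((b_\lambda,\,x_1-v])}.$$
Since $\Lambda$ has no atoms, almost surely $\Lambda((-\infty,x_1-v])>0$ for some $v>0$. Hence $P_\infty\to0$ almost surely on the event that arm 1 is best, and $\Pi(h)\to1$.

*Step 4: the sampler.* Its acceptance probability is $n^{1-L}E^*D_n$. We have
$$P_0(E^*D_n\le\epsilon,\ S=1)=\int\mathbf 1\{E^*D_n\le\epsilon\}\,E^*D_n\,dR_n\le\epsilon.$$
Thus $1/E^*D_n=O_P(1)$ on $\{S=1\}$, and contiguity extends this to every $h$. ∎

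### S4 Proof of Theorem 4

For $k=1,2$, write $\|X\|_{\psi_k}=\inf\{v>0:Ee^{|X/v|^k}\le2\}$. Recall that $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

Let $\mathcal F=\sigma(O,G)$ and $x_l=\sqrt n\,\hat\mu_l(n)$. Every coordinate of $V_n$ except $x_1$ is $\mathcal F$-measurable. The centred outcome sums are sub-Gaussian martingales, and all counts are at least $r$. With $\ell=\lceil\sqrt n\rceil$, this gives
$$\|x_l\|_{\psi_2}\le C,\qquad\|V_t-V_n\|_{\psi_2}\le Cn^{-1/4}\quad(n-\ell\le t\le n).$$

*Step 1: estimating $T$ from $\mathcal F$.* Let $U$ count the units among the last $\ell$ entrants that received arms $2,\dots,L$. It is $\mathcal F$-measurable because the order is fixed.

The number $k$ of non-control positions among these entrants is hypergeometric with mean $\ell/(1+c)$. Its deviation from the mean has $\psi_2$ norm at most $C\sqrt\ell$, and it is independent of the step process. Azuma's inequality and the preceding display give
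$$\|U-k(1-g_1(V_n))\|_{\psi_2}\le Cn^{1/4}.$$
Hence $\hat e=1-(1+c)U/\ell$ satisfies $\|\hat e-g_1(V_n)\|_{\psi_2}\le Cn^{-1/4}$.

Let $\Gamma(v)$ be $g_1(V_n)$ with $v$ substituted for $x_1$. It is an $\mathcal F$-measurable function, with positive derivative by (A3). Define
$$E_H=\Big\{\max_{l\ge2}|x_l|\le H,\ \hat e\in\Gamma([-H,H])\Big\}\in\mathcal F.$$
On $\{\max_{l\ge2}|x_l|\le H\}$, compactness bounds $\Gamma'$ away from zero on $[-H-1,H+1]$. So $\limsup_nP(E_H^c)\to0$ as $H\to\infty$.

On $E_H$, put $\hat x=\Gamma^{-1}(\hat e)$. Then $\min(|x_1-\hat x|,1)\le C_H|g_1(V_n)-\hat e|$, and hence
$$|x_1-\hat x|\le C_H\,|g_1(V_n)-\hat e|\,(1+H+|x_1|).$$
Since $T=N_1x_1/\sqrt n$, the $\mathcal F$-measurable estimate $\hat T=N_1\hat x/\sqrt n$ satisfies
$$\|(T-\hat T)\mathbf 1_{E_H}\|_{\psi_1}\le C_Hn^{1/4}.$$
As $\delta_nn^{1/4}\to0$, the variable $W=\mathbf 1_{E_H}e^{-\delta_n(T-\hat T)}$ satisfies $E|W-\mathbf 1_{E_H}|\to0$.

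*Step 2: the power bound.* By Theorem 1(ii), $\phi_n$ has level at most $\alpha$ under $Q$. Moreover, $Q$ is the actual conditional law given $\mathcal F$ and $S=1$, tilted by $e^{-\delta_nT}$. Therefore
$$E[(\phi_n-\alpha)\,\mathbf 1\{S=1\}\,W]\le0,$$
and so $E[(\phi_n-\alpha)\mathbf 1\{S=1\}]\le P(E_H^c)+o(1)$.

Finally, $P(S=1)$ is nondecreasing in $\delta_n$, and at $\delta_n=0$ it has a positive limit by Section S3. Divide by $P(S=1)$ and let $n\to\infty$, then $H\to\infty$. ∎
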